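# How Short Can a Common Questionnaire Be? Noise Helps in PAC Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC judgment aggregation, each agent labels instances according to her own noisy copy of a correct concept. We ask how many instances are needed if all agents must label the same ones. For linear concepts with $n$ binary weights, flawless agents need at least $n$ questions. We show that noisy agents can need exponentially fewer. For all but countably many noise rates and all large odd $n$, the shortest questionnaire that identifies the ground truth has exactly $\lceil\log_2 n\rceil+1$ questions. We also determine, up to logarithmic factors, how many agents a random questionnaire of length $\ell=n^\alpha$ requires. The answer is $(n/\ell)^r$, where for generic $\alpha$ and noise rate, $r$ is the least odd integer with $\ell^r>n$. An efficient algorithm attains this bound from binary answers, and the lower bound holds even if agents report their exact scores.

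## Introduction

Before a policy can be learned from people's judgments, someone has to prepare the instances that they will judge. A traffic scenario or a patient profile may have to be written, checked and approved. Surveys therefore often put one fixed list of questions to every respondent, and recruiting more respondents may be easier than extending the list.

Zhang and Conitzer (2019) introduced a PAC model for learning from such respondents. In their main concrete setting, the ground truth is a vector of $n$ binary weights, and each agent holds a copy in which some weights have been resampled at random. They recover the ground truth from $O(n\log n)$ random instances, each labeled by one agent. A footnote of theirs mentions, without analysis, a variant in which all agents see the same instances. How long must such a *common questionnaire* be?

If the agents make no errors, they all give the same answers, and at least $n$ questions are needed. One might expect noise to make matters worse. But an agent who is wrong about one weight is wrong about it throughout the questionnaire. Her answers are therefore correlated, and $\ell$ questions have far more than $\ell$ correlations.

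We determine how much these correlations are worth. After defining the model, we give an algorithm that succeeds with $n^\alpha$ questions and polynomially many agents, for every $\alpha>0$. We then prove a matching lower bound, which shows that the optimal number of agents jumps by polynomial factors at $\ell=n^{1/3},n^{1/5},\dots$ for generic noise rates. Finally, we find the shortest questionnaire that works when agents are unlimited.

### Related Work

Work on *PAC learning from a crowd* (Awasthi et al. 2017; Heinecke and Reyzin 2019) aims to approach the performance attainable with noiseless labels. Here the number of instances falls far below that benchmark. Noise is known to let an array of threshold devices convey an analog value (Stocks 2000). In our model, this effect reveals the true score of each question, which leads to *coin weighing* and its $\Theta(n/\log n)$ bound (Erdős and Rényi 1963).

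The closest idea comes from *network tomography*. Vardi (1996) showed that independent Poisson rates are determined by the joint law of a few sums, provided the routing matrix has distinct nonzero columns. Chen, Cao, and Bu (2010) and Kota et al. (2021) prove further identifiability results of this type. Higher-order statistics similarly underlie algorithms for *underdetermined independent component analysis* (Goyal, Vempala, and Xiao 2014). These works observe linear measurements, whose cumulants are sums over the sources. We observe only signs, for which this additivity fails, and we obtain matching upper and lower bounds on the sample size.

The principle that the first distinguishing moment sets the sample complexity is familiar from multi-reference alignment (Bandeira, Niles-Weed, and Rigollet 2020). Our proofs also use a formula of Good (1975), a cluster expansion (see Malyshev and Minlos 1991), and a second-moment argument in the spirit of Reeves (2017).

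## The Common Questionnaire Model

An agent with concept $c\in\{-1,1\}^n$ gives a question $x\in\{-1,1\}^n$ the *score* $c\cdot x$ and the *answer* $\operatorname{sgn}(c\cdot x)$. We take $n$ odd throughout, so there are no ties. A small example shows what noise can reveal.

**Example 1.** Consider the questions
$$x^1=(1,1,-1,-1,1),\quad x^2=(1,-1,1,-1,1),\quad x^3=(1,-1,-1,1,1),$$
and the candidate ground truths $c=(1,1,1,1,1)$ and $c'=(-1,-1,-1,-1,1)$. Both give every question the score $1$, so flawless agents cannot distinguish them. Now let each agent flip each weight independently with probability $1/4$. Each question still has the same expected vote share under $c$ and $c'$. However, the product of an agent's three answers has mean $-55/256$ under $c$ and $137/256$ under $c'$.

**Definition 1** (Aggregation with a Common Questionnaire). Fix a noise rate $\eta$ and let $\rho=1-\eta$.

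1. A ground truth $c^*\in\{-1,1\}^n$ is chosen.
2. Questions $x^1,\dots,x^\ell$ are drawn independently and uniformly from $\{-1,1\}^n$.
3. Each of $m$ agents independently receives a concept $(c^*_iZ_i)_{i\in[n]}$, where the $Z_i$ are independent signs with mean $\rho$.
4. The algorithm sees the questions and every agent's answers $(y_1,\dots,y_\ell)$, and outputs a concept $h$.

Let $m^*(n,\ell)$ be the least $m$ for which some algorithm has $\Pr[h=c^*]\ge2/3$ for every $c^*$.

The noise is that of Zhang and Conitzer's Theorem 3. On a common questionnaire, their algorithm for this setting and their empirical error minimizer both depend only on the vote tally of each question. This limits what they can do.

**Proposition 1.** *If $\eta=0$, success with probability $2/3$ requires $\ell\ge n$. For any $\eta$, an algorithm that uses only the questions and their tallies requires $\ell\log_2(m+1)\ge n-1$.*

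*Proof.* Fix the questions and the algorithm's randomness. There are at most $2^\ell$ possible outputs in the first case and $(m+1)^\ell$ in the second. A uniformly random $c^*$ lies among them with probability at most this number divided by $2^n$. □

From now on, $\eta\in(0,1)$ is fixed and $\sigma^2=1-\rho^2$. Let $\kappa_j$ be the $j$-th cumulant of $Z_1$. Call $j$ *informative* if $j$ is odd and $\kappa_j\ne0$. We have
$$\kappa_1=\rho,\qquad \kappa_3=-2\rho\sigma^2,\qquad \kappa_5=8\rho\sigma^2(2-3\rho^2).$$
The odd part of $\log\mathbb E e^{tZ_1}$ is $\operatorname{artanh}(\rho\tanh t)$. This is not a polynomial, so infinitely many orders are informative. For odd $j$, $\kappa_j$ is an integer polynomial in $\rho$ with linear coefficient $\tanh^{(j)}(0)\ne0$. So if $\eta$ is transcendental, every odd order is informative.

Our main result follows from Theorems 2 and 3 below.

**Theorem 1** (Questions versus Agents). *Fix $\eta,\alpha\in(0,1)$ such that $1/\alpha$ is not an informative order. Let $r$ be the least informative order greater than $1/\alpha$. For $\ell=\lceil n^\alpha\rceil$,*
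$$m^*(n,\ell)=\tilde\Theta\big((n/\ell)^r\big).$$

Here and below, $n$ is sufficiently large, a tilde hides powers of $L=\ln n$, and constants may depend on $\eta,\alpha,r$. We write $\iota=\sqrt{-1}$. The matrix with rows $x^1,\dots,x^\ell$ is $V$, and its columns are $v_1,\dots,v_n$.

## An Efficient Algorithm

Recall that the joint cumulant of $Y_1,\dots,Y_r$ is
$$\operatorname{cum}(Y_1,\dots,Y_r)=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{B\in\Pi}\mathbb E\prod_{k\in B}Y_k,\tag{1}$$
where $\Pi$ ranges over partitions of $[r]$. It is multilinear and additive over independent random vectors. For $r\ge2$, it vanishes if an argument is constant.

To find $c_i^*$, our algorithm estimates the sum of $\operatorname{cum}(x^k_iy_k:k\in K)$ over sets $K$ of $r$ questions. Below, $e_r$ is the $r$-th elementary symmetric polynomial and $\omega=e^{2\pi\iota/r}$.

**ALGORITHM 1:** Aggregation by cumulants of order $r$.

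1. Let $R=\lceil8\ln(n/\delta)\rceil$. Form $R$ rounds, each with its own $b=\lfloor\ell/R\rfloor$ questions and its own $p=\lfloor m/(rR)\rfloor$ disjoint panels of $r$ agents.
2. For each panel and each question $k\in[b]$ of its round, let $W_k=\sum_{j=1}^r\omega^jy^j_k$, where $y^j_k$ is the answer of the panel's $j$-th member.
3. For each round and each $i\in[n]$, let $T_i$ be the average over panels of $\frac1r\operatorname{Re}e_r(x^1_iW_1,\dots,x^b_iW_b)$.
4. Output $h$, where $h_i$ is the majority over rounds of $\operatorname{sgn}(\kappa_rT_i)$.

**Theorem 2** (Upper Bound). *For each informative $r\ge3$ there is a constant $C$ with the following property. If $\ell\ge Rn^{1/r}L^C$ and $m\ge CR(1+nR/\ell)^r$, then Algorithm 1 outputs $c^*$ with probability at least $1-\delta$, using $O(\ell mn)$ arithmetic operations.*

We comment on the bound before proving it.

**Dependence on $\ell$.** For $1/3<\alpha<1$, about $(n/\ell)^3$ agents suffice. As $\ell$ falls past $n^{1/3}$, the generic requirement jumps from about $n^2$ to about $n^{10/3}$. In contrast, tally-based algorithms with polynomially many agents need $\Omega(n/\log n)$ questions.

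**Dependence on $\eta$.** The algorithm uses only the sign of $\kappa_r$, which is always negative for $r=3$. Isolated noise rates are harder than generic ones. At $\eta=1-\sqrt{2/3}$, the fifth cumulant vanishes, and the exponent $5$ is skipped in Theorem 1.

The key to the proof is that high-order cumulants of the answers are small, even though signs are not linear. The proofs of all lemmas appear in the appendix.

**Lemma 1** (Cumulant Decay). *For $1\le s\le r$, let $\Phi_s=\operatorname{cum}(y_1,\dots,y_s,Z_i,\dots,Z_i)$, with $r$ arguments in total, computed over one random agent with the questions fixed. Over random questions,*
$$\mathbb E\,\Phi_s^2=\tilde O\big(n^{-\min(s,r-1)}\big).$$

*Proof of Theorem 2.* Fix a round and a coordinate $i$. Given the questions, a joint cumulant of $s$ of the $W_k$ equals $\sum_j\omega^{js}$ times the corresponding cumulant of the $y_k$. This factor is $0$ for $s<r$ and $r$ for $s=r$. So $\mathbb E[\prod_{k\in K}W_k\mid V]=r\operatorname{cum}(y_k:k\in K)$ when $|K|=r$, which is Good's formula. Hence
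$$U:=\mathbb E[T_i\mid V]=\sum_{K\subseteq[b],\,|K|=r}\operatorname{cum}(x^k_iy_k:k\in K).$$

Let $a=\Theta(n^{-1/2})$ be the probability that $n-1$ uniform signs sum to zero. For a fixed agent, averaging $x_i^ky_k$ over $x^k$ gives $ac_i^*Z_i$. By multilinearity,
$$\mathbb E\,T_i=\binom br a^r\kappa_rc_i^*,\qquad (\mathbb E\,T_i)^2=\Theta(b^{2r}n^{-r}).$$

First consider the variance due to the questions. Averaging a summand of $U$ over all but $s$ of its questions leaves $\pm a^{r-s}\Phi_s$. Summands with disjoint $K$ are independent, and at most $b^{2r-s}$ pairs $K,K'$ share exactly $s$ questions. Lemma 1 gives
$$\operatorname{Var}U\le\sum_{s=1}^rb^{2r-s}a^{2(r-s)}\,\mathbb E\,\Phi_s^2=(\mathbb E\,T_i)^2\cdot\tilde O\Big(\frac1b+\frac n{b^r}\Big).$$

Next consider the variance due to the agents. Given a panel, the variables $x_i^kW_k$ are independent, have modulus at most $r$, and have means of modulus at most $ra$. Therefore
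$$\mathbb E|e_r(x_i^1W_1,\dots,x_i^bW_b)|^2\le r^{2r}\sum_{s=0}^rb^{2r-s}a^{2(r-s)}.$$
Panels are independent given $V$, so
$$\mathbb E\operatorname{Var}(T_i\mid V)=(\mathbb E\,T_i)^2\cdot O\big((1+n/b)^r/p\big).$$

For large $C$, the two bounds give $\operatorname{Var}T_i\le(\mathbb E\,T_i)^2/4$. By Chebyshev's inequality, the round votes correctly with probability at least $3/4$. Rounds are independent, so $h_i$ is wrong with probability at most $e^{-R/8}\le\delta/n$. A union bound proves correctness. Each $e_r$ takes $O(rb)$ operations by dynamic programming, which gives the running time. □

## A Matching Lower Bound

The number of agents cannot be substantially reduced, even with richer reports and a much weaker goal.

**Theorem 3** (Lower Bound). *In the setting of Theorem 1, let $c^*$ be uniformly random, and let every agent report her exact scores. Any algorithm that gets $51\%$ of the coordinates of $c^*$ right with probability at least $1/10$ needs $\tilde\Omega((n/\ell)^r)$ agents.*

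Let $\lambda=\ell/n$ and $u_i=c_i^*v_i$. An agent's score vector is $S=\sum_iZ_iu_i$, and its mean is $\mu=\rho\sum_iu_i$. We give the algorithm all cumulants of $S$ of order below $r$ for free, and bound the additional information in one agent. The first lemma handles long questionnaires.

**Lemma 2.** *If $\alpha<1$, then $I(c^*;S\mid V,\mu)=\tilde O(\lambda+n\lambda^3)$.*

**Lemma 3.** *Suppose $\alpha<1/2$. Let $M$ consist of the tensors $\sum_iu_i^{\otimes j}$ for all informative $j<r$, together with one suitably chosen bit determined by $(V,c^*)$. Then $I(c^*;S\mid V,M)=O(n\lambda^r)$.*

*Proof of Theorem 3.* If $\alpha\ge1/2$, then $r=3$ and $\lambda\le n\lambda^3$, and we take $M=\sum_iu_i$. Otherwise we take $M$ from Lemma 3. In both cases $I(c^*;S\mid V,M)=\tilde O(n\lambda^r)$.

Every informative $j<r$ satisfies $j\alpha<1$, and the $j$-th tensor has $\ell^j$ integer entries in $[-n,n]$. Thus $H(M)=o(n)$. The agents are independent given $(V,c^*)$, so
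$$I(c^*;S^1,\dots,S^m\mid V)\le H(M)+m\,I(c^*;S\mid V,M)=o(n)+\tilde O(mn\lambda^r).$$
Any output agrees on $51\%$ of the coordinates with only an $e^{-\Omega(n)}$ fraction of the concepts. By Fano's inequality, the left side must be $\Omega(n)$. Hence $m=\tilde\Omega(\lambda^{-r})$. □

## The Shortest Questionnaire

Call a questionnaire *identifying* if distinct ground truths induce distinct distributions of an agent's answer vector. As there are finitely many concepts, this is equivalent to recovery with arbitrarily high probability from sufficiently many agents.

**Theorem 4** (Exact Threshold). *Let $\eta\in(0,1)$ be transcendental.*

1. *For all large odd $n$, the shortest identifying questionnaire has exactly $\lceil\log_2n\rceil+1$ questions.*
2. *A random questionnaire of length $\ell$ is identifying with probability $\exp(-n^2/2^\ell)+o(1)$.*

So the threshold for random questions is $2\log_2n$, and designing the questions saves a factor of two.

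Call $V$ *separated* if no two columns are equal or opposite. This condition is necessary. If $v_i=\pm v_j$, choose $c^*$ with $u_i=-u_j$. Flipping both $c_i^*$ and $c_j^*$ merely exchanges $u_i$ and $u_j$, so even the law of the scores is unchanged. Typically, this is the only obstruction.

**Lemma 4.** *Let $\eta$ be transcendental and $\ell\le3\log_2n$. Draw the columns of $V$ uniformly, either independently from $\{-1,1\}^\ell$ or without replacement from $\{1\}\times\{-1,1\}^{\ell-1}$. The probability that $V$ is separated but not identifying is $o(1)$.*

*Proof of Theorem 4.* Separation requires $2^{\ell-1}\ge n$. For the least such $\ell$, sampling without replacement always gives a separated $V$, and Lemma 4 proves the first claim.

Independent columns are separated with probability $\prod_{j<n}(1-j/2^{\ell-1})=\exp(-n^2/2^\ell)+o(1)$. This proves the second claim for $\ell\le3\log_2n$. For larger $\ell$, the first $\lfloor3\log_2n\rfloor$ questions are already identifying with probability $1-o(1)$. □

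## Discussion

In this model, the agents' errors act as additional measurements, provided that we record which answers came from the same agent. The saving in questions is paid for in agents. By Theorem 3, a random questionnaire of length $n^{o(1)}$ needs superpolynomially many of them.

Several cases remain open. Theorem 1 leaves logarithmic gaps and does not describe the transitions at $\ell\approx n^{1/r}$. Its lower bound concerns random questions, and we do not know whether designed questions can improve the exponent. Finally, Theorem 1 covers every noise rate in $(0,1)$, but our proof of Theorem 4 excludes the algebraic ones.

# Omitted Proofs

A quantity is *negligible*, written $\mathrm{negl}$, if it is $n^{-\omega(1)}$. The positive constants $C$ and $\gamma$ may change between occurrences. The norm $|\cdot|$ is Euclidean, and the dot product is bilinear, also on complex vectors.

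We use Bernstein's inequality in the following form. If $X_1,\dots,X_n$ are independent, real and centered, with $\mathbb E|X_i|^p\le p!\,ab^{p-2}/2$ for all integers $p\ge2$, then $\Pr[|\sum X_i|>x]\le2\exp(-x^2/(2na+2bx))$.

We also need two Fourier identities. Let $N=n+1$, let $\mathcal G=\{(j+\frac12)\pi/N:-N/2\le j<N/2\}$, and let $w_t=1/(\iota N\sin t)$. For odd $s$ with $|s|\le n$,
$$\operatorname{sgn}(s)=\sum_{t\in\mathcal G}w_te^{\iota st},\qquad\text{and}\qquad\sum_{t\in\mathcal G}|w_t|=O(L).\tag{2}$$
Indeed, the first sum is the average over $\mathcal G$ of $\sin(st)/\sin t=\operatorname{sgn}(s)\sum_{|j|<|s|/2}e^{2\iota jt}$, and only $j=0$ survives.

Next, write $t\in\mathbb R^k$ as $t=\tau+\frac\pi2p$, with $p\in\mathbb Z^k$ and $\|\tau\|_\infty\le\pi/4$. For uniform $v\in\{-1,1\}^k$,
$$\mathbb E\sin^2(t\cdot v)=\tfrac12\Big(1-(-1)^{\sum_jp_j}\prod_j\cos2\tau_j\Big)\ge\tfrac13\min(1,|\tau|^2),\tag{3}$$
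because $0\le\cos2\tau_j\le e^{-2\tau_j^2}$. If $\sum_jp_j$ is odd, the expectation is at least $1/2$.

## Proof of Lemma 1

By symmetry, assume $c^*=(1,\dots,1)$ and $i=1$. Apply (2) and $Z_1=-\iota e^{\iota\pi Z_1/2}$. With $\|\cdot\|_2$ denoting the $L^2$ norm over the questions,
$$\|\Phi_s\|_2\le\sum_{t\in\mathcal G^s}\Big(\prod_k|w_{t_k}|\Big)\|\Psi_t\|_2,$$
where $\Psi_t$ is the joint cumulant of $e^{\iota t_kx^k\cdot Z}$ for $k\le s$ and $r-s$ copies of $e^{\iota\pi Z_1/2}$. Write $t=\tau+\frac\pi2p$ as above, and let $\epsilon=L/\sqrt n$.

**Case 1: some $|\tau_k|>\epsilon$.** We have $|\mathbb Ee^{\iota\theta Z_u}|^2=1-\sigma^2\sin^2\theta$. In each term of (1), consider the block containing $k$. By (3), its moment has mean square at most $(1-\sigma^2\epsilon^2/3)^{n-1}$. All other moments have modulus at most $1$. So these $t$ contribute negligibly.

**Case 2: all $|\tau_k|\le\epsilon$.** Let $F=\{k\le s:p_k\ne0\}$. The grid points within $\epsilon$ of $\pm\pi/2$ have total weight $O(\epsilon)$. Hence the $t$ with a given $F$ have total weight $\tilde O(\epsilon^{|F|})$.

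Let $\theta^k=\tau_kx^k$ for $k\le s$, let $\theta^k=(\pi/2,0,\dots,0)$ for $k>s$, and let $\chi=\prod_uZ_u$. Up to a constant of modulus $1$, the $k$-th argument of $\Psi_t$ is $\chi e^{\iota\theta^k\cdot Z}$ if $k\in F$, and $e^{\iota\theta^k\cdot Z}$ otherwise.

Consider the moment of a block $B$. If $|B\cap F|$ is odd, each coordinate $u\ge2$ contributes a factor of modulus $\rho+O(\epsilon)$, so the moment is negligible. Otherwise it equals $\exp\sum_u\psi(\sum_{k\in B}\theta^k_u)$, where $\psi(\theta)$ is the continuous logarithm of $\cos\theta+\iota\rho\sin\theta$ with $\psi(0)=0$. Since $\rho>0$, the function $\psi'$ is smooth and periodic, so all derivatives of $\psi$ are bounded. Taking mixed differences, we can write this moment as $\prod_{\emptyset\ne J\subseteq B}e^{\Gamma_J}$, where
$$\Gamma_J=\sum_u\Big(\prod_{k\in J}\theta_u^k\Big)\int_{[0,1]^J}\psi^{(|J|)}\Big(\sum_{k\in J}a_k\theta_u^k\Big)\,da.$$

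Except with negligible probability, $|\sum_u\prod_{k\in J}x_u^k|\le n\epsilon$ for all nonempty $J\subseteq[s]$. We may assume this, as $\Psi_t=O(1)$. For such $J$, the integrals are $\psi^{(|J|)}(0)+O(\epsilon)$. For other $J$, only $u=1$ contributes. So for $|J|\ge2$, the quantity $f_J=e^{\Gamma_J}-1$ satisfies
$$f_J=O(n\epsilon^{|J|+1})=\tilde O(\epsilon^{|J|-1})\ \text{ if }J\subseteq[s],\qquad f_J=O(\epsilon^{|J\cap[s]|})\ \text{ otherwise.}\tag{4}$$

Substitute the moments into (1), and factor out $\prod_ke^{\Gamma_{\{k\}}}$, which has modulus at most $1$. Expanding the factors $1+f_J$ gives
$$|\Psi_t|\le\Big|\sum_Hb_H\prod_{J\in H}f_J\Big|+\mathrm{negl}.$$
Here $H$ ranges over hypergraphs on $[r]$ with edges of size at least $2$. The coefficient $b_H$ is the sum of $(-1)^{|\Pi|-1}(|\Pi|-1)!$ over partitions whose blocks are unions of components of $H$ and meet $F$ evenly. By (1), $b_H$ is the joint cumulant of the variables $\xi^{|A\cap F|}$, where $A$ ranges over the components and $\xi$ is one uniform sign. So $b_H=0$ unless $H$ is connected or every component meets $F$.

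Contract $F\cup\{s+1,\dots,r\}$ to one vertex, if this set is nonempty. Every $H$ with $b_H\ne0$ becomes connected on $s-|F|+1$ vertices. By (4), an edge whose image has $q$ vertices contributes $\tilde O(\epsilon^{q-1})$. Connectedness forces these exponents to sum to at least $s-|F|$. Including their weights, these $t$ contribute $\tilde O(\epsilon^s)$.

If there is nothing to contract, then $s=r$ and $H$ is connected on $r$ vertices. The same argument gives $\tilde O(\epsilon^{r-1})$. □

## Setup for Lemmas 2 and 3

The $u_i$ are independent and uniform on $\{-1,1\}^\ell$. Let $P$ be the law of $S$ given $(V,c^*)$. Let $\bar P$ be its law given $(V,\mu)$ in Lemma 2, and given $(V,M)$ in Lemma 3. The information to be bounded is $I=\mathbb E\ln(P(S)/\bar P(S))$. Always $P\le2^n\bar P$.

The covariance of $P$ is $\Sigma=\sigma^2VV^\top$. Let $\mathcal E$ be the event that all its eigenvalues are at least $\sigma^2n/2$. By the matrix Chernoff bound (Tropp 2012), $\mathcal E$ fails with probability at most $\ell e^{-n/(8\ell)}$, which is negligible. Call $s$ *typical* if $|s-\mu|\le\sqrt{n\ell}\,L$. By Hoeffding's inequality, $P$ gives negligible mass to atypical points. Put $\beta=\sqrt\lambda L^2$.

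The vector $S$ lies in the coset $\sum_iv_i+\Lambda$ of the lattice $\Lambda=4\mathbb Z^\ell+\mathbb Z(2,\dots,2)$, whose covolume is $D=4^\ell/2$. Sums over $s$ range over this coset. A fundamental domain for the characters of $\Lambda$ is
$$\mathbb T=[-\tfrac\pi4,\tfrac\pi4]^\ell+\{0,(\tfrac\pi2,0,\dots,0)\},$$
of volume $(2\pi)^\ell/D$. By (3), $\mathbb E\sin^2(t\cdot v)\ge\frac13\min(1,|t|^2)$ on $\mathbb T$.

Define
$$q(w)=\frac{D\,e^{-w^\top\Sigma^{-1}w/2}}{(2\pi)^{\ell/2}\sqrt{\det\Sigma}},\qquad Q(s)=q(s-\mu).$$
On $\mathcal E$, Poisson summation gives, for every $b\in\mathbb R^\ell$,
$$\sum_{w\in\Lambda}q(w-b)\le\sum_{t\in\frac\pi2\mathbb Z^\ell}e^{-t^\top\Sigma t/2}=1+\mathrm{negl}.\tag{5}$$
Finally, let $\phi(\zeta)=\mathbb Ee^{\zeta(Z_1-\rho)}$ and $G(z)=\sum_sP(s)e^{z\cdot(s-\mu)}=\prod_i\phi(z\cdot u_i)$.

## Proof of Lemma 2

**Reduction to a second moment.** By Cauchy–Binet, $\Delta:=\mathbb E\det\Sigma=\sigma^{2\ell}n!/(n-\ell)!$. Let $\mathcal A$ be the event that $\mathcal E$ holds and $S$ is typical. Its complement adds at most a negligible amount to $I$. On $\mathcal A$, write
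$$\ln\frac P{\bar P}=\ln\frac Q{\bar P}+\ln\frac{\det\Sigma}\Delta+\ln\frac{\Delta P}{Q\det\Sigma}.$$
By $\ln x\le x-1$ and (5), the first two terms add at most a negligible amount. Jensen's inequality for the third gives
$$I\le\max(0,\ln Y)+\mathrm{negl},\qquad Y=\Delta\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{s\text{ typical}}\frac{P(s)^2}{Q(s)\det\Sigma}\Big].$$

The determinant was inserted so that this expectation factors over the columns. A Gaussian integral gives
$$\frac1{Q(s)\det\Sigma}=\frac{2^\ell}D\int_{\mathbb R^\ell}e^{2g\cdot(s-\mu)-2g^\top\Sigma g}\,dg.$$
For typical $s$, on $\mathcal E$, the integrand is proportional to a Gaussian density with mean of norm $O(\sqrt\lambda L)$ and covariance of norm $O(1/n)$. So restricting to $|g|\le\beta$ loses a negligible fraction. Summing over all $s$ by Parseval's identity, we obtain
$$Y\le(1+\mathrm{negl})\frac\Delta{\pi^\ell}\int_{|g|\le\beta}\int_{\mathbb T}F(g+\iota t)^n\,dt\,dg,\tag{6}$$
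where $F(z)=\mathbb E_vf(z\cdot v)$ and $f(\zeta)=e^{-2\sigma^2(\operatorname{Re}\zeta)^2}|\phi(\zeta)|^2$. Every partial derivative of $f$ is bounded on $\mathbb C$, by Gaussian decay in the real direction and periodicity in the imaginary direction.

**Large $t$.** Expand $f(a+\iota b)$ to first order in $a$. The constant term is $1-\sigma^2\sin^2b$. The coefficient of $a$ is even in $b$, so the linear term cancels under $v\mapsto-v$. Hence
$$F(g+\iota t)\le1-\tfrac{\sigma^2}3\min(1,|t|^2)+O(\beta^2).$$
For $|t|>\beta L$, this gives $F^n\le e^{-\gamma\ell L^6}$. The other factors in (6) amount to $n^{O(\ell)}$, so this region is negligible.

**Small $t$.** Near zero, $\ln f=-\sigma^2|\zeta|^2+\frac{\kappa_3}3\operatorname{Re}\zeta^3+\frac{\kappa_4}{12}\operatorname{Re}\zeta^4+\cdots$. As the derivatives of $f$ are bounded, for all $\zeta$ we have
$$\frac{f(\zeta)+f(-\zeta)}2=1-\sigma^2|\zeta|^2+\frac{\sigma^4}2|\zeta|^4+\frac{\kappa_4}{12}\operatorname{Re}\zeta^4+O(|\zeta|^6).$$
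For $\zeta=z\cdot v$, we have $\mathbb E|\zeta|^2=|z|^2$, $\mathbb E|\zeta|^6=O(|z|^6)$, and
$$\mathbb E|\zeta|^4=2|z|^4+|z\cdot z|^2-2\sum_k|z_k|^4,\qquad\mathbb E\zeta^4=3(z\cdot z)^2-2\sum_kz_k^4.$$
In the remaining region $|z|^2\le2\lambda L^6=o(1)$, and so
$$\ln F(z)\le-\sigma^2|z|^2+\frac{\sigma^4}2|z|^4+C\Big(|z\cdot z|^2+\sum_k|z_k|^4+|z|^6\Big).$$

Substitute $w=\sigma\sqrt n\,z$. The integral becomes an expectation under the complex Gaussian density $\pi^{-\ell}e^{-|w|^2}$, restricted to $|w|^2\le B:=2\ell L^6$. Its prefactor is $\Delta(\sigma^2n)^{-\ell}\le e^{-\ell(\ell-1)/(2n)}$.

Let $X_1=|w|^2-\ell$ and $X_2=w\cdot w$. Since $|w|^4/(2n)=\ell^2/(2n)+\lambda X_1+X_1^2/(2n)$, the term $\ell^2/(2n)$ cancels against the prefactor. This leaves
$$Y\le e^{\tilde O(\lambda+n\lambda^3)}\,\mathbb E\Big[\mathbf 1_{|w|^2\le B}\;e^{\lambda X_1}\,e^{CX_1^2/n}\,e^{C|X_2|^2/n}\,e^{C\sum_k|w_k|^4/n}\Big]+\mathrm{negl}.$$
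Apply Hölder's inequality to the four exponential factors, using the following bounds.

- As $|w|^2$ is a sum of $\ell$ unit exponentials, $\mathbb Ee^{4\lambda X_1}=(e^{-4\lambda}/(1-4\lambda))^\ell=e^{O(n\lambda^3)}$.
- On the ball, $|X_j|\le B$. Bernstein's inequality gives $\Pr[|X_j|>x]\le4e^{-\gamma x^2/B}$ for $x\le B$. As $B=o(n)$, integrating this tail gives $\mathbb E[\mathbf 1_{|X_j|\le B}\,e^{4C|X_j|^2/n}]\le1+O(B/n)$.
- Likewise, $\mathbb E[\mathbf 1_{|w_k|^2\le B}\,e^{4C|w_k|^4/n}]\le1+O(1/n)$. The product over the $\ell$ independent coordinates is at most $e^{O(\lambda)}$.

Thus $\ln Y\le\tilde O(\lambda+n\lambda^3)$. □

## Proof of Lemma 3

Now $\beta\sqrt\ell=o(1)$. For $z\in\mathbb C^\ell$ with $|z|\le\beta$, every $z\cdot u_i$ is therefore $o(1)$, and
$$G(z)=e^{z^\top\Sigma z/2+\mathcal R(z)},\qquad\mathcal R(z)=\sum_i\sum_{j\ge3}\frac{\kappa_j}{j!}(z\cdot u_i)^j.$$

**The extra bit.** Call $(V,c^*)$ *good* if $\mathcal E$ holds, $|\mathcal R(z)|\le1/10$ for all $|z|\le\beta$, and
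$$\int_{t\in\mathbb T,\,|t|>\beta/2}\exp\Big(-\frac{\sigma^2}4\sum_i\sin^2(t\cdot v_i)\Big)dt\le e^{-\ell L^3}.\tag{7}$$
The extra bit of $M$ records goodness. We check that it fails with negligible probability.

By (3), the integral in (7) has expectation at most $e^{-\gamma\ell L^4}$, so Markov's inequality applies. For fixed $z$, the $n$ summands of $\mathcal R(z)$ are independent. Each has mean $O(\beta^4)=o(1/n)$ and modulus $O(|\zeta|^3)$, where $\zeta=z\cdot u_i$. Since $|\zeta|\le\beta\sqrt\ell$, Khintchine's inequality gives, for $p\ge2$,
$$\mathbb E|\zeta|^{3p}\le(\beta\sqrt\ell)^{p-2}\,\mathbb E|\zeta|^{2p+2}\le C^pp!\,\beta^6(\beta^3\sqrt\ell)^{p-2}.$$
Bernstein's inequality now yields
$$\Pr[|\mathcal R(z)|>1/20]\le4\exp\Big(-\frac\gamma{n\beta^6+\beta^3\sqrt\ell}\Big)\le e^{-\ell L^2},$$
where the last step uses $\alpha<1/2$. The function $\mathcal R$ is $O(n\sqrt\ell)$-Lipschitz on the ball, which has an $n^{-2}$-net of size $n^{O(\ell)}$. A union bound completes the check.

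**A local formula.** Suppose the pair is good and $s$ is typical. Choose $d$, depending only on $(V,\mu)$, with $\|d\|_\infty\le2$ and $\sum_iv_i-\mu-d\in\Lambda$. Put $w=s-\mu-d\in\Lambda$ and $g=\Sigma^{-1}w$. Then $|g|\le\beta/2$. Also $g\cdot d$ and $d^\top\Sigma^{-1}d$ are $o(1)$, so $Q(s)\le2q(w)$. Fourier inversion gives
$$P(s)=\frac D{(2\pi)^\ell}\int_{\mathbb T}G(g+\iota t)\,e^{-(g+\iota t)\cdot(s-\mu)}\,dt.$$

We have $|\phi(a+\iota b)|^2=\phi(a)^2(1-\sigma_a^2\sin^2b)$, where $\sigma_a^2=\sigma^2+O(|a|)$ is the variance of $Z_1$ tilted by $e^{aZ_1}$. So $|G(g+\iota t)|/G(g)$ is at most the integrand of (7). As $|\mathcal R(g)|\le1/10$, the region $|t|>\beta/2$ contributes $O(\sqrt{\det\Sigma}\,e^{-\ell L^3})Q(s)$. This is $\mathrm{negl}\cdot Q(s)$, because $\det\Sigma\le n^\ell$. In the remaining region, substituting $s-\mu=\Sigma g+d$ gives
$$\frac{P(s)}{Q(s)}=e^{d^\top\Sigma^{-1}d/2}\;\mathbb E_{t\sim\mathcal N(0,\Sigma^{-1})}\Big[\mathbf 1_{|t|\le\beta/2}\,e^{-\iota t\cdot d+\mathcal R(g+\iota t)}\Big]+\mathrm{negl}.\tag{8}$$
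The event $|t|\le\beta/2$ has probability $1-o(1)$, and on it $t\cdot d=o(1)$. Thus $P(s)\ge Q(s)/2$. Since $M$ records goodness, also $\bar P(s)\ge Q(s)/2$.

**Bounding the information.** Write
$$I=\mathbb E\sum_s\big(P\ln(P/\bar P)-P+\bar P\big).$$
Each summand is at most $nP+\bar P$, so pairs that are not good and atypical $s$ contribute negligibly. Each remaining summand is at most $(P-\bar P)^2/\bar P\le2(P-\bar P)^2/Q$.

Let $c'$ be a conditionally independent copy of $c^*$ given $(V,M)$, and mark the associated objects with primes. By Jensen's inequality, we may replace $\bar P$ by $P'$ in the last expression. The even terms of $\mathcal R$ depend only on $V$, and its odd terms of degree below $r$ depend only on $M$. Hence $\mathcal R-\mathcal R'=\mathcal O-\mathcal O'$, where
$$\mathcal O(z)=\sum_ic_i^*\sum_{j\ge r,\ j\text{ odd}}\frac{\kappa_j}{j!}(z\cdot v_i)^j.$$
In particular, $|e^{\mathcal R}-e^{\mathcal R'}|\le2|\mathcal O|+2|\mathcal O'|$. Using (8), Cauchy–Schwarz and $Q(s)\le2q(w)$, we get
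$$I\le C\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{w\in\Lambda}q(w)\,\mathbb E_t\big[\mathbf 1_{|z|\le\beta}\,|\mathcal O(z)|^2\big]\Big]+\mathrm{negl},\qquad z=\Sigma^{-1}w+\iota t.$$

The weights of $w$ and $t$ now depend only on $V$. Averaging over the independent signs $c_i^*$ therefore bounds $|\mathcal O(z)|^2$ by $C\sum_i|z\cdot v_i|^{2r}$.

It remains to bound these moments. The variable $t\cdot v_i$ is Gaussian with variance $v_i^\top\Sigma^{-1}v_i=O(\lambda)$. For the real part, completing the square and applying (5) gives $\sum_{w\in\Lambda}q(w)e^{b\cdot w}\le2e^{b^\top\Sigma b/2}$. Taking $b=\pm\lambda^{-1/2}\Sigma^{-1}v_i$ shows that $\sum_wq(w)|v_i^\top\Sigma^{-1}w|^{2r}=O(\lambda^r)$. So each $i$ contributes $O(\lambda^r)$, and $I=O(n\lambda^r)$. □

## Proof of Lemma 4

Call $V$ *spread* if $\sum_i\sin^2(t\cdot v_i)\ge\sqrt n/6$ for every $t\in(\mathcal G\cup\{0\})^\ell$ with $\mathbb E_v\sin^2(t\cdot v)\ge n^{-1/2}/3$. There are $e^{O(L^2)}$ such $t$. By the Chernoff bound, which also holds without replacement (Hoeffding 1963), each fails with probability at most $e^{-\sqrt n/24}$. So it suffices to show that every separated and spread $V$ is identifying.

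Fix $c\ne c'$. Let $d=c-c'$ and $d_K=\sum_id_i\prod_{k\in K}x_i^k$. By separation, the odd function $f=\mathbf 1_{\{v_j\}}-\mathbf 1_{\{-v_j\}}$ satisfies $\sum_id_if(v_i)=d_j$. Odd functions are spanned by monomials of odd degree, so $d_K\ne0$ for some $K$ of odd size.

Choose a minimal such $K$, and discard the questions outside it. Exchanging $c$ and $c'$ if necessary, we have $d_K\ge2$. By minimality, every odd function $f$ on $\{-1,1\}^K$ satisfies
$$\sum_id_if(v_i)=d_K\,\mathbb E_v\Big[f(v)\prod_{k\in K}v^{(k)}\Big],\tag{9}$$
where $v^{(k)}$ is the $k$-th coordinate of a uniform $v$.

Under $c$, an agent has concept $\xi$ with probability $2^{-n}\prod_i(1+\rho c_i\xi_i)$. So the difference between the values of $\mathbb E\prod_{k\in K}y_k$ under $c$ and $c'$ is a polynomial in $\rho$ with rational coefficients. As $\rho$ is transcendental, it suffices to show that its linear coefficient is nonzero. By (2), this coefficient is a nonzero multiple of $\sum_{t\in\mathcal G^K}B(t)$, where
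$$B(t)=\frac{A(t)}{\prod_k\sin t_k},\qquad A(t)=\sum_id_i\sin(t\cdot v_i)\prod_{j\ne i}\cos(t\cdot v_j).$$

Write $t=\tau+\frac\pi2p$ as in (3). Since $N$ is even, $\tau\in\mathcal G^K$. Moreover, $t$ is determined by $\tau$ and the support of $p$. There are three kinds of terms.

**Main terms: $p=0$ and $|\tau|\le n^{-1/4}$.** Apply (9) to $f(v)=\tan(\tau\cdot v)$, and write the mixed difference as an integral. This gives
$$B(\tau)=d_K\prod_j\cos(\tau\cdot v_j)\prod_k\frac{\tau_k}{\sin\tau_k}\;\mathbb E_{a}\tan^{(|K|)}(\tau\cdot a),$$
with $a$ uniform on $[-1,1]^K$. Every odd-order derivative of $\tan$ is at least $1$ on $(-\pi/2,\pi/2)$, so all main terms are positive. When every $\tau_k=\pi/(2N)$, the product of cosines is $1-o(1)$. Hence the main terms sum to at least $1$.

**Shifted terms: $p\ne0$, $\sum_kp_k$ is even, and $|\tau|\le n^{-1/4}$.** Each $t\cdot v_j$ differs from $\tau\cdot v_j$ by a multiple of $\pi$. Hence $|B(t)|=B(\tau)\prod_{k:p_k\ne0}|\tan\tau_k|$. For fixed $\tau$, these absolute values sum to at most
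$$B(\tau)\big((1+2n^{-1/4})^{|K|}-1\big)\le B(\tau)/2.$$

**All other terms.** By (3) and the spread condition, $|A(t)|\le2n\,e^{1/2-\sqrt n/12}$. There are at most $N^\ell$ such terms, and $|\sin t_k|\ge1/N$. Their total is therefore $o(1)$.

Altogether, $\sum_tB(t)\ge1/2-o(1)>0$, uniformly in $c$ and $c'$. So $V$ is identifying. □
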